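# The Price of Feedback: Tight Bounds for Local Self-Adjusting Trees against Clocked Adversaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study self-adjusting trees with local (greedy, single-path) routing when the demand can react to the cost of being served. On request sequences fixed in advance, *SeedTree* obtains a constant competitive ratio from random addresses and a constant number of items per node. We show that this guarantee cannot be extended to *clocked* adversaries, which observe the costs of their past requests and nothing else. For $n$ items, constant node capacity and routing tables of $\Theta(\log n)$ bits per node, the optimal randomized competitive ratio is $\Theta(\sqrt{\log n}/\log\log n)$. With such tables, capacity $\Theta(\log n)$ is necessary and sufficient for a constant ratio. The lower bound allows secret addresses and arbitrary rehashing, and uses one bit of feedback per request. The matching algorithm needs no cryptographic assumption. More generally, we determine the optimal ratio for all capacities and table sizes up to a small power of $n$, when the forwarding rule is public and a search may carry the table bits it has read.

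## I. Introduction

This paper asks whether a self-adjusting tree can remain efficient when its demand depends on its own performance. Such dependence is common in networks: clients retry slow operations, and schedulers act on measured delays. If a tree relies on random choices, its delays can reveal these choices, and guarantees for a fixed demand no longer apply.

We use the model of Pourdamghani, Avin, Sama and Schmid [1]. A binary tree stores $n$ items, at most $c$ per node. Requests enter at the root, and an algorithm pays for the depth of each requested item and for every edge over which it moves an item. Routing is *local*: a request follows one downward path, without a global map of the items. Their algorithm, *SeedTree*, gives each item a random address and stores it on the path spelled by that address. They conclude that constant capacity suffices for a local tree to be constant-competitive, in expectation, on every fixed request sequence.

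We determine how far this conclusion extends. Our adversary is the *clocked adversary* of Lipton and Naughton [4]. It sees the costs of its past requests, but neither the state of the tree nor the algorithm's coins. In return, the algorithm may keep a secret table of $b$ bits at each node and rewrite it for free. Tables can hold hash keys, pivots or exceptions for individual items. Ordinary hash tables withstand clocked adversaries at no asymptotic cost [5], so one might expect the same of local trees.

Our main contribution is a tight bound showing otherwise. Put
$$
L=\log n,\qquad \kappa=c+\lceil b/L\rceil,\qquad \Delta=\sqrt{L/\kappa}+\frac{L}{b+1}.
$$
For $\kappa\le n^{1/8}$, the optimal competitive ratio against clocked adversaries is $\Theta(\rho)$, where
$$
\rho=1+\frac{\Delta}{\log(2+\Delta\kappa/c)}. \tag{1}
$$
This statement assumes that the rule for interpreting tables is public, and that a search may remember the tables it has passed. Neither assumption is needed when $b\ge 22L$. Table I lists the main cases.

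| Capacity $c$ | Table size $b$ | Optimal ratio |
|---|---|---|
| $O(1)$ | $b\le\sqrt L$ | $\Theta\big(L/((b+1)\log L)\big)$ |
| $O(1)$ | $\sqrt L\le b\le L$ | $\Theta(\sqrt L/\log L)$ |
| $O(1)$ | $b\ge L$ | $\Theta\big(1+L/(\sqrt b\,\log b)\big)$ |
| any | $\Theta(L)$ | $\Theta\big(1+\sqrt{L/c}\,/\log(2+L/c)\big)$ |

*Table I: Cases of (1), for $\kappa\le n^{1/8}$. In the last row, the ratio is constant exactly when $c=\Omega(\log n)$.*

The square root arises as follows, for constant $c$. A group of $\Theta(d)$ items that share their first $d$ hops cannot all be stored above depth $d$. A random group has this property with probability at least $2^{-O(d^2)}$. With small tables, the tree can typically separate the group only by rerouting, and hence moving, $n^{\Omega(1)}$ other items. When $d$ is a small multiple of $\sqrt{\log n}$, finding such a group by trial and error is therefore cheaper than repairing it.

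Our algorithm, *QuietTree*, shows that no attack does asymptotically better. Until a rare overflow, its hop counts and reconfiguration costs reveal nothing about its key.

We also obtain two limits on the approach of [1]. First, every tree with permanent addresses, including SeedTree, has ratio $\Omega(\log n/\log\log n)$ against clocked adversaries, even if its addresses are secret. Second, with constant capacity and $O(\log n)$-bit tables, a working-set guarantee in expectation cannot be strengthened to hold with high probability in every long time window, even on fixed sequences.

We define the model in §II, prove the lower bound in §III and present QuietTree in §IV. The two consequences are in §V. Earlier work and open questions follow in §VI and §VII.

## II. Model and Preliminaries

Logarithms are binary. Throughout, $n=2^L$ is sufficiently large and $\kappa\le n^{1/8}$. All hidden constants are absolute.

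**Items and nodes.** The items are $V=\{0,1\}^L$. Each is stored at exactly one node of an unbounded binary tree, and a node stores at most $c\ge1$ items. The root has depth $0$. The *level* of an item is the depth of its node.

**Local routing.** Every node has a table of $b\ge0$ bits. A fixed *forwarding rule* selects a child of node $z$ as a function of $z$, the requested item, and the tables on the path from the root to $z$. Following the rule from the root defines an infinite path for each item, its *route*. A *configuration* consists of tables and a placement in which every item lies on its route. A search follows the route until it meets the item.

The rule is *stateless* if the decision at $z$ uses no table except that of $z$. The rule is public unless we call it *secret*, in which case it is drawn at random and hidden from the adversary. SeedTree has $b=0$, and its rule is secret if its addresses are. Routing by comparison with the stored items is covered by $b=O(cL)$.

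**Costs and competitive ratio.** As in [3], accessing an item costs its level plus one. After each access, an algorithm may move items, paying one per item and edge. Capacities and routes must be respected whenever a request arrives. Computation, bookkeeping and table updates are free. The offline optimum $OPT$ respects capacities but need not route locally. Each algorithm chooses its own initial placement.

**Definition 1 (Clocked adversary).** A clocked adversary issues a bounded number of requests. It chooses each request, or stops, based on its own coins and on the access and reconfiguration costs of the earlier requests. An algorithm is *$\alpha$-competitive against clocked adversaries* if there is a number $A$ such that, for every such adversary,
$$E[C_{ALG}(\sigma)]\le\alpha\, E[C_{OPT}(\sigma)]+A,$$
where $\sigma$ is the resulting request sequence.

**Ranks and the working-set bound.** The *recency list* orders the items from most to least recently requested, starting from an arbitrary order. The *rank* $r_t$ of request $t$ is the position of its item just before the request. Let $\omega(r)=\log(2+r/c)$. Versions of the next lemma appear in [1], [2]. We prove it by the paging argument of [6], since we need constants independent of $c$.

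**Lemma 1.** *For every sequence $\sigma$, we have $\sum_t\omega(r_t)\le 3C_{OPT}(\sigma)+2n$.*

*Proof.* For $\ell\ge1$, let $F_\ell$ count the accesses of $OPT$ at level at least $\ell$, plus its moves from depth $\ell$ to depth $\ell-1$. Then $|\sigma|+\sum_\ell F_\ell\le C_{OPT}(\sigma)$.

Fix $\ell$ with $K=c2^{\ell+1}<n$, and cut $\sigma$ greedily into phases with at most $K$ distinct items. A phase has at most $K$ requests of rank above $K$. Each phase but the last involves exactly $K$ items, and fewer than $K/2$ of them start the phase at a level below $\ell$. Such a phase contributes at least $K/2$ to $F_\ell$. Hence at most $2F_\ell+K$ requests have rank above $K$.

A rank that exceeds exactly $j$ of these thresholds is at most $c2^{j+2}$, and so has $\omega\le j+3$. The thresholds sum to less than $2n$. Thus $\sum_t\omega(r_t)\le3|\sigma|+2\sum_\ell F_\ell+2n$. ∎

## III. A Lower Bound from One Bit of Feedback

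This section presents an adversary that stays with a group of items while it is slow, and otherwise tries another group. It has integer parameters $1\le d\le L/8$ and $M\ge1$, and its groups have size
$$k=32d\kappa\le4Ln^{1/8}.$$
A request is *slow* if its item is found at level at least $d$. The adversary learns only which requests are slow. It repeats the following round.

> **Algorithm 1: One round of the adversary**
>
> 1. Draw $W=(w_1,\dots,w_k)\in V^k$ from a sampler, and set $X=1$.
> 2. While $X>0$ and the round has fewer than $M$ requests:
>    - Request $w_i$ for a fresh uniformly random $i$.
>    - Increase $X$ by one if the request is slow, and decrease it by one otherwise.

We use two samplers.

- The *blind* sampler draws $W$ uniformly from $V^k$.
- The *guessing* sampler picks a uniformly random node of depth $d$ and uniformly random tables for its $d$ proper ancestors. It draws the entries of $W$ independently and uniformly from the items that these tables would route through the node, or from $V$ if there are none.

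**Theorem 1.** *For $\kappa\le n^{1/8}$, every randomized local algorithm with a public rule has competitive ratio $\Omega(\rho)$ against clocked adversaries. For secret rules, the same holds with $\Delta$ replaced by $\sqrt{L/\kappa}$ in (1).*

We prove the theorem at the end of the section. We first identify groups that the algorithm cannot speed up cheaply.

**Definition 2 (Trap).** A tuple $W\in V^k$ is an *$M$-trap* for a configuration $C$ if, in every configuration that places at most $M$ items differently from $C$, at least $3k/4$ entries of $W$ have level at least $d$.

The definition allows the algorithm to change all tables after learning $W$. Given $C$, fix a node $z$ of depth $d$ that lies on the most routes, and let $S$ be the set of items routed through $z$. Then $|S|\ge n/2^d\ge n^{7/8}$.

**Lemma 2.** *For $M=\lceil\sqrt n\rceil$, a uniformly random $W\in S^k$ is an $M$-trap for $C$ with probability at least $1/2$.*

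*Proof.* Let $T$ range over the $2^{bd}$ assignments of tables to the proper ancestors of $z$. Whether a route visits $z$ depends only on the item and on $T$. Let $E_T$ consist of the items of $S$ whose routes miss $z$ under $T$. Call $T$ *cheap* if $|E_T|\le2M$.

Consider a configuration $C'$ that places at most $M$ items differently from $C$, and let $T$ be its assignment. In $C$, each item of $S$ is at a proper ancestor of $z$ or in the subtree of $z$. In $C'$, no item of $E_T$ is in that subtree. Therefore $|E_T|\le cd+M\le2M$, and $T$ is cheap.

For a fixed cheap $T$, the probability that at least $k/8$ entries of $W$ lie in $E_T$ is at most
$$
\binom{k}{k/8}\Big(\frac{2M}{|S|}\Big)^{k/8}\le\Big(\frac{16eM}{|S|}\Big)^{k/8}\le n^{-k/32}=2^{-d\kappa L}.
$$
Since $\kappa L\ge b+L$, the probability that this happens for some cheap $T$ is at most $1/n$. The probability that $W$ has a repeated entry is at most $k^2/|S|=o(1)$.

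Suppose neither event occurs, and take any $C'$ as above. An entry of $W$ with level less than $d$ in $C'$ either belongs to $E_T$ or is stored at a proper ancestor of $z$. There are fewer than $k/8+cd\le k/4$ such entries. ∎

Next, we show that the adversary finds a trap often enough without seeing the configuration.

**Lemma 3.** *Let $M=\lceil\sqrt n\rceil$. For every configuration, the sampled tuple is an $M$-trap with probability at least $n^{-1/8}/2$ in each of the following cases:*

*(a) the sampler is blind and $d\le\frac1{16}\sqrt{L/\kappa}$;*

*(b) the sampler is guessing and $d\le L/(8(b+1))$.*

*Proof.* In case (a), $W\in S^k$ with probability at least $2^{-dk}=2^{-32d^2\kappa}\ge n^{-1/8}$. In case (b), the sampler picks $z$ and the true tables of its ancestors with probability $2^{-d(b+1)}\ge n^{-1/8}$. Conditioned on the respective event, $W$ is uniform in $S^k$, and Lemma 2 applies. ∎

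The counter $X$ ends a round quickly when requests are fast, and is likely to keep it going when $W$ is a trap. The rare traps then pay for all unsuccessful trials.

**Lemma 4.** *Let $\lambda=1+\lceil\log(k/c)\rceil$. Suppose that, for every configuration, the sampler returns an $M$-trap with probability at least $p$, where $pM\ge8dkL$. Then the competitive ratio is at least $d/(3\lambda)$.*

*Proof.* Condition on everything before a round. Let $N$ be the number of requests in the round, and let $G$ be the algorithm's total cost for them. As $X$ never becomes negative, at least $(N-1)/2$ requests are slow. Hence
$$N\le1+2G/d. \tag{2}$$

Suppose $W$ is a trap for the configuration at the start of the round. Stop the process when the round ends or its cost reaches $M$. Until then, fewer than $M$ items have moved, so each request is slow with conditional probability at least $3/4$. Since $\frac34\cdot\frac13+\frac14\cdot3=1$, the stopped process $3^{-X}$ is a supermartingale. It starts at $1/3$, so it reaches $X=0$ with probability at most $1/3$. In all other cases, either the cost reaches $M$ or $N=M$, and both imply $G\ge M$. Averaging over $W$ gives
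$$E[G]\ge\tfrac23pM\ge5dkL. \tag{3}$$

Consider the offline algorithm that, between rounds, stores each item at the depth-$L$ node spelled by its name. At the start of a round, it moves the items of $W$ to depth $\lambda-1<L$, where they fit. It returns them at the end. Its cost for the round is at most $4kL+\lambda N$. By (2) and (3), the expectation of this cost is at most
$$5kL+\frac{2\lambda}{d}E[G]\le\frac{3\lambda}{d}E[G].$$
We sum over rounds. By (3), the additive constant becomes negligible as their number grows. ∎

*Proof of Theorem 1.* Let
$$d=\Big\lfloor\tfrac1{16}\max\big\{\sqrt{L/\kappa},\,L/(b+1)\big\}\Big\rfloor.$$
If $d=0$, then $\rho=O(1)$, and the claim holds because every ratio is at least $1$. Otherwise $\Delta/64\le d\le\Delta$ and $d\le L/8$. Lemma 3 provides a sampler with $p=n^{-1/8}/2$ for $M=\lceil\sqrt n\rceil$. For large $n$,
$$pM\ge n^{3/8}/2\ge4L^3n^{1/8}\ge8dkL.$$
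Lemma 4 gives the ratio $d/(3\lambda)$, where $\lambda=O(\log(2+\Delta\kappa/c))$.

For a secret rule, take $d=\lfloor\frac1{16}\sqrt{L/\kappa}\rfloor$ and the blind sampler. This adversary never consults the rule, so the argument applies after conditioning on the rule. ∎

The sum of $\omega(r_t)$ over a round is also at most $4kL+\lambda N$. The lower bound therefore holds relative to the working-set bound as well, and does not depend on $OPT$ being exempt from local routing.

## IV. Online QuietTree

This section presents the matching algorithm. QuietTree divides the recency list into tiers at geometrically growing depths. Within a tier, items are hashed to buckets, and each bucket is a path in the tree. Tiers that are too shallow for reliable hashing have a single bucket.

**Keys.** We use the following result of Alon, Goldreich, Håstad and Peralta [7]. From $2\ell$ uniform bits, one can generate $N$ bits such that every nonempty parity $\chi$ of them satisfies $|E[(-1)^\chi]|\le N/2^\ell$.

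Take $N=nL$ and $\ell=11L$. A *key* of $22L$ bits then gives each item $L$ *hash bits*. By Fourier inversion, any $q$ distinct hash bits take any prescribed values with probability within $n^{-9}$ of $2^{-q}$.

**Tiers.** Let $u=\max\{c,\lfloor b/(2L)\rfloor\}$, so that $\kappa/5\le u\le\kappa$. Let $D_j=2^j$, and let $J$ be the largest index with $D_J\le L/8$. For $0\le j\le J$, put
$$s_j=\min\{u,\,c2^{D_j}\},\qquad m_j=D_js_j.$$
Tier $j$ is *hashed* if
$$D_jm_j\ge16L\quad\text{and}\quad(D_j-1)b\ge22L. \tag{4}$$
Both conditions are monotone in $j$, and the second implies $D_j\ge2$. The size of tier $j$ is
$$
K_j=\begin{cases}m_j2^{D_j/2-1}&\text{if tier $j$ is hashed,}\\ m_j&\text{otherwise.}\end{cases}
$$
Tier $0$ consists of the first $K_0$ items of the recency list, tier $1$ of the next $K_1$ items, and so on. As $\sum_jK_j\le L^2n^{3/16}<n$, some items remain. They form tier $J+1$.

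**Layout.** The *default route* of an item $v$ has a segment for each $j=0,\dots,J$, in this order.

1. If tier $j$ is hashed, the route takes $D_j$ steps according to the hash bits of $v$ numbered $D_j,\dots,2D_j-1$.
2. The route then passes $2D_j$ nodes, going left at each. These nodes form a *bucket* of tier $j$.

Finally, the route takes $L$ steps according to the name of $v$. It ends at the *home* of $v$, which no other item shares.

Every second node of a bucket carries a *shelf* of $s_j$ slots, so a bucket has $m_j$ slots. If $u=c$, the shelf is the node itself. If $u>c$, the shelf is a complete subtree of height $D_j$ rooted at the node's right child, with the slots in its leaves. In that case, the carrying node and the inner nodes of the shelf list the items on the shelf and the direction to each. Listed items follow these directions instead of their default routes. A list needs at most $2Ls_j\le b$ bits.

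Before the first hashed tier $j$, the buckets form a single path. This path has $D_j-1$ nodes without shelves, whose tables can hold the key by (4). A search thus reads the key before it needs a hash bit. If $b\ge22L$, we instead copy the key to every node that uses a hash bit, which makes the rule stateless.

We number the slots identically in all buckets of a tier. The depth of a slot then depends only on its tier and its number, and the parity of that depth depends only on the tier. Slots of tier $j$ have depth less than $7D_j$. All homes have the same depth, which is less than $6D_J+L<2L<16D_{J+1}$.

**Serving requests.** An item of tier $j\le J$ occupies a slot in the tier-$j$ bucket on its default route. An item of tier $J+1$ is at home. A recency list *fits* a key if this assigns at most $m_j$ items to each bucket of each tier $j\le J$.

> **Algorithm 2: Online QuietTree, on a request to item $v$ of tier $j$**
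>
> 1. Access $v$. If the updated recency list does not fit the key, *fail*.
> 2. Remove $v$. If $j\le J$, choose one of the $m_j$ slots of its bucket uniformly at random, and move the item in that slot, if any, to the slot vacated by $v$.
> 3. Remove the least recent item from each tier $i<j$.
> 4. Insert $v$ into tier $0$, and the item removed from tier $i$ into tier $i+1$. Each item takes a uniformly random free slot of its bucket, or its home in tier $J+1$.
> 5. Move $v$ back and forth over an edge until exactly $128D_j$ moves have been made.

Line 5 is well defined. All positions of tier $i$ have depth less than $16D_i$, so lines 2–4 need at most $2\cdot32D_j+\sum_{i=1}^j32D_i\le128D_j$ moves. Their number has the parity of the change in the sum of all levels. This change is even, because every tier keeps its size.

**Epochs.** An *epoch* consists of $n^2$ requests. At its start, QuietTree draws a fresh key, and fails if the current list does not fit it. Otherwise it assigns the items of each bucket to slots by a uniformly random injection, independently for each bucket. This *rebuild* is padded to $4nL$ or $4nL+1$ moves. The parity of a successful rebuild depends on neither the new key nor the new slots.

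After a failure, QuietTree moves all items home and leaves them there for the rest of the epoch.

**Theorem 2.** *For $\kappa\le n^{1/8}$, QuietTree is $O(\rho)$-competitive against clocked adversaries, with additive constant $O(n\log n)$. In each epoch, with probability at least $1-1/n$, every request of rank $r$ costs*
$$O\big(\omega(r)+\min\{r/\kappa,\Delta\}\big), \tag{5}$$
*excluding the rebuild. Items stay at levels below $2\log n$, and forwarding is stateless if $b\ge22L$.*

The proof closes the section. We begin with the cost in the absence of failures.

**Lemma 5.** *Every request served before the failure of its epoch, if any, satisfies (5).*

*Proof.* A request in tier $0$ costs $O(1)$. A request in tier $j+1$ costs $O(D_j)$ and has rank $r>K_j$.

If tier $j$ is hashed or $s_j=c2^{D_j}$, then $K_j\ge c2^{D_j/2}$, and so $D_j\le2\omega(r)$.

Otherwise $K_j=D_ju$, which gives $D_j<5r/\kappa$. Moreover, one condition in (4) fails. If the first fails, then $D_j<4\sqrt{L/u}\le9\sqrt{L/\kappa}$. If the second fails, then $(D_j-1)(b+1)<23L$. In both cases $D_j\le1+23\Delta$. ∎

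Overflows are rare when the recency list is independent of the key.

**Lemma 6.** *A fixed recency list fits a random key with probability at least $1-n^{-3}/2$.*

*Proof.* An unhashed tier cannot overflow. Consider a hashed tier, and drop the index $j$. Items in the same bucket agree on the $D$ hash bits of this tier. For $y\in\{0,1\}^D$, let $Y$ count the items of the tier for which these bits equal $y$.

Let $t=\lceil8L/D\rceil$. Then $8L\le Dt\le9L$, and $t\le m/2+1$ by (4). Any $t$ items all have value $y$ with probability at most $2^{-Dt}+n^{-9}\le2\cdot2^{-Dt}$. Markov's inequality gives
$$
\Pr[Y>m]\le\frac{E\binom Yt}{\binom{m+1}t}\le2\Big(\frac{2K}{m}\Big)^t2^{-Dt}=2\cdot2^{-Dt/2}\le2n^{-4}.
$$
There are at most $Ln^{1/8}$ choices of a tier and a value $y$. A union bound proves the claim. ∎

The essential step is to transfer this bound to lists chosen with feedback. Padding alone would not suffice. A hop count gives information about the slot of one item, and hence about the slots available to the items that collide with it. Line 2 erases this information by moving at most one more item.

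**Lemma 7.** *Against every clocked adversary, and conditioned on any history before its key is drawn, an epoch fails with probability at most $1/n$.*

*Proof.* Fix the history and the adversary's coins. If the adversary stops within the epoch, extend its requests arbitrarily.

The *trace* $a_1,a_2,\dots$ records the number of the slot in which each requested item is found, or a blank if it is found at home. Before a failure, the costs of request $t$ are determined by its tier and by $a_t$. The cost of a successful rebuild is determined by the history. Thus $a_1,\dots,a_{t-1}$ determine the first $t$ requests and the recency lists $\Lambda_0,\dots,\Lambda_t$, without reference to the key.

Let $Q$ be the distribution on traces obtained by running the adversary without a tree. Each request in a tier $j\le J$ receives an independent uniform slot number in $\{1,\dots,m_j\}$, each request in tier $J+1$ receives a blank, and the corresponding costs are reported. The distribution $Q$ does not involve the key.

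We claim that, for every key $x$ and every trace $a$ of length $t$,
$$
\Pr[\text{trace }a\text{ and no failure through request }t\mid x]=Q(a)\cdot\mathbf 1[\Lambda_0,\dots,\Lambda_t\text{ fit }x]. \tag{6}
$$
We also claim that, conditioned on $x$ and this event, the slot assignments of the buckets are independent uniform injections.

Both claims hold for $t=0$. Assume them for $t-1$. The next item $v$ is determined by the conditioning. If $v$ is not at home, its slot $s$ is uniform in its bucket, as under $Q$. Whether the request fails depends only on $\Lambda_t$ and $x$. This proves (6) for $t$.

Conditioned on $s$, the assignment in the bucket is uniform among the injections that send $v$ to $s$. Line 2 is equivalent to exchanging the contents of $s$ and a uniform slot $s'$, and then deleting $v$. For fixed $s'$, the exchange is a bijection onto the injections that send $v$ to $s'$. Since $s'$ is uniform and is not recorded in the trace, the result is uniform among all injections. Deleting a specified item preserves uniformity, and so does inserting one into a uniform free slot. The items deleted and inserted are determined by the conditioning, and different buckets use independent coins. This proves the second claim.

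Now sum (6) over all traces of length $n^2$ and average over $x$. The probability of no failure equals the probability that $\Lambda_0,\dots,\Lambda_{n^2}$ all fit $x$ when the trace is drawn from $Q$ *independently* of $x$. By Lemma 6, this is at least $1-(n^2+1)n^{-3}/2\ge1-1/n$. ∎

*Proof of Theorem 2.* Lemmas 5 and 7 give (5). The function $x/\log(2+x)$ is increasing for $x\ge0$, so $\min\{r/\kappa,\Delta\}/\omega(r)$ is largest at $r=\kappa\Delta$. Hence (5) is $O(\rho\,\omega(r))$.

A failed epoch costs $O(n^2L)$. By Lemma 7, failures and rebuilds together cost $O(nL)$ in expectation for each key drawn. At most $1+|\sigma|/n^2$ keys are drawn. By Lemma 1,
$$
E[C_{ALG}]\le O(\rho)\big(E[C_{OPT}]+n\big)+O(nL)\big(1+E[|\sigma|]/n^2\big).
$$
Since $|\sigma|\le C_{OPT}$ and $\rho=O(L)$, the competitive bound follows. The remaining claims were shown with the layout. ∎

**Number of nodes.** If $b\ge22L$, a fixed tree with $O(n/c)$ nodes suffices for the same competitive ratio. A default route uses $H\le L/4$ hash bits. Let $\mu=n/2^H$, and let $Y$ count the items with a given value of these bits. The key distribution gives $E(Y-\mu)^2\le2\mu$, so some value has more than $2\mu$ items with probability at most $2^{H+1}/\mu=o(1)$. We redraw such keys, which at most doubles the failure probability.

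The last $L$ steps can then be replaced by a complete search tree with $O(\mu/c)$ leaves, with pivots in its tables and up to $c$ homes per leaf. These trees have $O(n/c)$ nodes in total, and the rest of the layout has $O(Ln^{3/8})$ nodes.

## V. Application to SeedTree and to Fixed Sequences

SeedTree never changes an address. For such trees, neither secrecy nor additional capacity prevents a larger lower bound.

**Corollary 1.** *For every $c\le n^{1/8}$, every local algorithm with permanent addresses, secret or not, has ratio $\Omega(\log n/\log\log n)$ against clocked adversaries.*

*Proof.* Here $b=0$ and $\kappa=c$. Take $d=\lfloor L/8\rfloor$. As routes never change, at most $cd\le k/4$ items of $S$ can have level less than $d$. Thus any $k$ distinct items of $S$ form an $M$-trap for every $M$. The blind sampler finds such a tuple with probability at least $p=2^{-dk}/2$. Apply Lemma 4 with $M=\lceil8dkL/p\rceil$ and $\lambda=O(\log L)$. ∎

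This attack uses superpolynomially many requests. In contrast, the rounds in Theorem 1 have at most $\lceil\sqrt n\rceil$ requests each.

Traps also limit what is possible without feedback. The analysis in [1] bounds the *expected* cost of each request by the logarithm of its rank. One might hope that, with high probability, such a bound holds on average in every long window of requests. The next result rules this out.

**Corollary 2.** *Suppose $d=\lfloor\frac1{16}\sqrt{L/\kappa}\rfloor\ge1$, and let $B=\lfloor\sqrt n/d\rfloor$. For every local algorithm, even with a secret rule, there is a fixed sequence of at most $n$ requests with the following properties. It consists of blocks of $B$ requests, each involving at most $32d\kappa$ items. With probability at least $1-\exp(-n^{1/8}/3)$, some block costs at least $dB/2$.*

*Proof.* Generate $\lceil n^{1/4}\rceil$ independent blocks. For each, draw $W$ blindly and request $B$ uniformly random entries of it. Given the past, $W$ is a $\lceil\sqrt n\rceil$-trap with probability at least $n^{-1/8}/2$, by Lemma 3.

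In that case, apply the supermartingale argument of Lemma 4, using the counter only in the analysis. With probability at least $2/3$, either the block costs at least $\sqrt n\ge dB$, or at least half of its requests are slow. So each block costs at least $dB/2$ with conditional probability at least $n^{-1/8}/3$. The stated probability follows for the random sequence, and hence for some fixed sequence. ∎

For $c=O(1)$ and $b=O(\log n)$, the expensive block costs $\Omega(\sqrt{\log n})$ per request, although its working-set bound is $O(\log\log n)$ per request. For $b=\Theta(\log n)$, bound (5) shows that this excess is tight.

## VI. Additional Related Work

Avin, Mondal and Schmid [2] gave constant-competitive self-adjusting complete trees and related the offline optimum to the working-set bound. Avin et al. [3] gave a deterministic 12-competitive algorithm. Determinism makes it immune to feedback, but it needs a global map of the items. SeedTree [1], the closest work to ours, replaces that map by random addresses. Table II compares these results with ours. We know of no earlier bounds for local self-adjusting trees under cost feedback.

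| Tree | Local routing | Adversary | Ratio |
|---|---|---|---|
| Random-Push [2] | No | Oblivious | $O(1)$ |
| Rotor-Push [3] | No | Any | $O(1)$ |
| SeedTree [1] | Yes | Oblivious | $O(1)$ |
| Permanent addresses (Corollary 1) | Yes | Clocked | $\Omega(\log n/\log\log n)$ |
| QuietTree (Theorems 1 and 2) | Yes | Clocked | $\Theta(\sqrt{\log n}/\log\log n)$, optimal |

*Table II: Trees of constant capacity, each in its own cost model. The last row uses $\Theta(\log n)$-bit tables.*

Lipton and Naughton [4] introduced clocked adversaries and used them to attack specific hashing schemes. Crosby and Wallach [8] demonstrated collision attacks on deployed systems. Arbitman, Naor and Segev [5] give a dictionary with constant worst-case operation time, with high probability, and note that padding then hides its randomness. We borrow that idea. Padding all operations to one common cost would give ratio $\Theta(\log n)$ here, so QuietTree pads by tier and hides the hop count separately.

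Lemma 2 counts the possible contents of a small routing state. Related counting appears in the lower bounds for deterministic dictionaries by Sundar [9] and by Yingchareonthawornchai and Zuzic [10], whose adversaries know the memory contents. Our adversary must find a bad group without this knowledge, and the cost of finding it determines the bound. Probabilities of the form $2^{-\Theta(d^2)}$ also underlie the $\sqrt{2\log n}$ term in the height of random digital search trees [11].

QuietTree uses several known tools. Its recency tiers follow Iacono's working-set structure [12]. Hashed levels with bounded buckets and periodic rekeying come from hierarchical oblivious RAM [13], and storing items along random tree paths is familiar from Path ORAM [14]. Line 2 of Algorithm 2 is a step of the Fisher–Yates shuffle. Small-bias spaces were introduced by Naor and Naor [15], and the moment bound in Lemma 6 follows Schmidt, Siegel and Srinivasan [16].

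## VII. Conclusion and Future Work

We determined the competitive ratio of local self-adjusting trees against clocked adversaries, up to a constant factor, for $\kappa\le n^{1/8}$. With logarithmic tables and constant capacity, one bit of feedback per request forces a ratio of $\Omega(\sqrt{\log n}/\log\log n)$, and exact knowledge of all costs forces no more. With such tables, logarithmic capacity restores dynamic optimality.

Several questions remain. Our lower bound uses that each item has one copy and one route, and we do not know the optimal ratio with replication or backtracking. QuietTree does not keep a fixed fraction of every level of the complete binary tree occupied, as SeedTree does, and we did not optimize its constants. Finally, its rebuilds are amortized. Spreading them over an epoch without leaking the key would extend (5) to all requests.
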